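\documentclass{amsart}

\usepackage[mathscr]{euscript}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\vect}[1]{{\mathbf{#1}}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\scrM}{\mathscr{M}}
\newcommand{\scrS}{\mathscr{S}}
\newcommand{\scrT}{\mathscr{T}}
\newcommand{\xx}{\vect{x}}
\newcommand{\yy}{\vect{y}}
\newcommand{\mS}{\vect{m}_{\scrS}}
\newcommand{\lip}[1]{\Vert #1\Vert_{\mathrm{lip}}}
\newcommand{\Eq}[1]{Eq.~\textbf{\ref{#1}}}

\begin{document}

\title[A Short Proof for Sampled Secants]{Sampling Guarantees for
Secant-Based Sensor Placement; a Short Proof Using Elimination}
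\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sensors can support nonlinear reconstruction only if they distinguish states
whose target values differ. Otto and Rowley showed that checking this on
randomly sampled secants gives, with high probability, separation and
amplification bounds at most states of the system. Their proofs control the
gap between a sample average and its mean for every set of sensors. We show
that this step can be dropped, because a single failed secant already
eliminates a set of sensors. The classical elimination argument of learning
theory then proves all three of their tolerance theorems, with no
concentration inequality. The conclusions keep their constants and the
required sample sizes never increase. The dependence on the exceptional
measure $\delta$ improves from $\delta^{-2}$ to the optimal $\delta^{-1}$.
We also give a direct proof of their guarantee for greedy selection under a
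fixed budget.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Monitoring a fluid flow or another high-dimensional system often comes down to
choosing a few measurements from which the quantities of interest can be
recovered. When the reconstruction may be nonlinear, what matters is how the
measurements act on pairs of states, or secants. This viewpoint was used for
dimension reduction by D.~S.~Broomhead and M.~Kirby \cite{BK}, and more
recently for designing random sensor locations by J.~Rowbottom et al.\
\cite{RHSA}. S.~E.~Otto and C.~W.~Rowley \cite{OR} built three greedy sensor
selection methods on it. Since $N$ data points have on the order of $N^2$
secants, it is important to know that these methods still work on a random
sample.

This is the content of the four down-sampling theorems, Theorems~5.2--5.5, of
\cite{OR}. That paper does not single out one main theorem. We treat its
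sampled separation and amplification guarantees (Theorems~5.4 and~5.5) as the
main result, and we prove the other two as well. The only proofs we know are
the original ones. Each uses Hoeffding's inequality to compare sample averages
with their means, uniformly over sets of sensors.

Three of the four theorems concern sensors that meet a tolerance on
\emph{every} sampled secant, so there is no average to estimate. A set of
sensors that fails on a fraction $\delta$ of the population passes $m$
independent tests with probability $(1-\delta)^m$. In
Sections~\ref{subsec:elimination}--\ref{subsec:undetectable} we derive the
three theorems from this product formula, a union bound, and the triangle
inequality. The fourth theorem is about maximizing an average, and there the
saving is smaller. In Section~\ref{subsec:budget} we dispense with the uniform
approximation lemma and the auxiliary optimization problem of \cite{OR}, but
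we still need a one-sided Hoeffding bound \cite{Hoeffding} and the greedy
inequality of G.~L.~Nemhauser et al.\ \cite{NWF}. Both are proved in
Appendix~\ref{app:proofs}, so none of our proofs depends on a cited result.
Section~\ref{sec:considerations} records what the shorter argument gains.

The elimination argument itself is classical. It is the ``Occam's razor''
bound of A.~Blumer et al.\ \cite{BEHW} in the learning model of L.~G.~Valiant
\cite{Valiant}, and J.~Luedtke and S.~Ahmed \cite{LA} use it for sampled
constraints over a finite feasible set. D.~Haussler \cite{Haussler} combined
bounds of this type with greedy set cover. H.~Almuallim and T.~G.~Dietterich
\cite{AD} selected Boolean features by covering pairs of differently labeled
examples. The passage from a net to the whole state space is the triangle
inequality step of \cite{OR}. Our contribution is to reduce the tolerance
theorems to elimination and to check that nothing is lost for any value of the
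parameters.

\section{Background on Secant-Based Objectives}
\label{sec:background}

Let $\mu$ be a Borel probability measure on a set of states
$\calX\subset\mathbb{R}^n$. The target $\vect{g}:\calX\to\mathbb{R}^q$ and the
sensors $\vect{m}_j:\calX\to\mathbb{R}^{d_j}$, $j\in\scrM=\{1,\ldots,M\}$, are
measurable functions. For $\scrS\subseteq\scrM$ we write
$\mS=(\vect{m}_j)_{j\in\scrS}$. A \emph{secant} is a pair
$s=(\xx,\xx')\in\calX\times\calX$, where it does no harm to allow $\xx=\xx'$.
Its target and measurement differences are
\begin{equation}
  G(s)=\Vert\vect{g}(\xx)-\vect{g}(\xx')\Vert_2,\qquad
  H_{\scrS}(s)=\Vert\mS(\xx)-\mS(\xx')\Vert_2 .
\end{equation}
A finite set $\calX_N\subset\calX$ is an \emph{$\varepsilon_0$-net} if every
state is at distance less than $\varepsilon_0$ from one of its points.

Fix thresholds $\gamma,\varepsilon,L>0$ and put
$w_{\scrS}=\min\{H_{\scrS}^2/\gamma^2,\,1\}$. On a finite list $E$ of secants,
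with repetitions allowed, the three objectives of \cite{OR} are
\begin{equation}
\boxed{
\begin{aligned}
  f^E_{\gamma}(\scrS)&=\sum_{s\in E}w_{\scrS}(s)\,G(s)^2,\\
  f^E_{\gamma,\varepsilon}(\scrS)
     &=\sum_{s\in E\,:\,G(s)\geq\varepsilon}w_{\scrS}(s)\,G(s)^2,\\
  f^E_{L}(\scrS)&=\sum_{s\in E\,:\,G(s)>0}
     \min\left\{\frac{H_{\scrS}(s)^2}{G(s)^2},\ \frac{1}{L^2}\right\}.
\end{aligned}}
\label{eqn:objectives}
\end{equation}
Dividing by the length of $E$, as is sometimes done in \cite{OR}, changes
nothing below. The \emph{greedy algorithm} starts at $\scrS_0=\emptyset$ and
forms $\scrS_k$ by adding an unused sensor that increases the objective most,
with ties broken arbitrarily. For the first objective it runs for a prescribed
number of steps. For the other two it stops when $f(\scrS_k)=f(\scrM)$, which
enforces a tolerance in the following sense.

\begin{definition}[Resolved Secant]
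\label{def:resolved}
For the \emph{separation tolerance}, with objective
$f=f^E_{\gamma,\varepsilon}$, we say that $\scrS$ \emph{resolves} $s$ if
$G(s)<\varepsilon$ or $H_{\scrS}(s)\geq\gamma$. For the \emph{amplification
tolerance}, with objective $f=f^E_L$, we say that $\scrS$ \emph{resolves} $s$
if $G(s)\leq L H_{\scrS}(s)$.
\end{definition}

Each summand of $f$ is at most its cap, $G(s)^2$ or $1/L^2$ respectively, with
equality exactly when $\scrS$ resolves $s$. The secants omitted from the sum
are resolved by every set. Hence
\begin{equation}
  \scrM\text{ resolves all of }E\ \text{ and }\ f(\scrS)=f(\scrM)
  \quad\Rightarrow\quad \scrS\text{ resolves all of }E.
  \label{eqn:cover}
\end{equation}
This is the only property of the objectives that the tolerance theorems use.
As in the proofs of \cite{OR}, the net and the thresholds are fixed before
sampling. Proposition~\ref{prop:tuning} will relax this for $L$.

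\section{Guarantees under Down-Sampling}
\label{sec:guarantees}

Throughout this section $m\geq1$ is the number of samples, $p\in(0,1)$ is the
allowed failure probability, and $\calC$ is a fixed nonempty family of
candidate subsets of $\scrM$. The statements in \cite{OR} correspond to
$\calC=2^{\scrM}$, for which $\ln\#(\calC)=M\ln2$.

\subsection{Eliminating Inadequate Sets of Sensors}
\label{subsec:elimination}

We start with the bound of \cite{BEHW}. In the applications, $A_{\scrS}$ is
the set of tests that $\scrS$ passes. The term $2\delta^2$ matters only when
$\delta>1/2$, and we include it to recover the sample sizes of \cite{OR} in
that range too.

\begin{lemma}[Elimination]
\label{lem:elimination}
Let $A_{\scrS}$, $\scrS\in\calC$, be measurable sets in a probability space
$(\Omega,\nu)$, and let $\delta\in(0,1)$. Draw $m$ independent samples from
$\nu$, where
\begin{equation}
  m\geq\frac{\ln\#(\calC)-\ln p}{\max\{\delta,\ 2\delta^2\}}.
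  \label{eqn:size}
\end{equation}
With probability at least $1-p$, every $A_{\scrS}$ that contains all of the
samples has $\nu(A_{\scrS})>1-\delta$.
\end{lemma}
\begin{proof}
A set of measure at most $1-\delta$ contains all of the samples with
probability at most $(1-\delta)^m$. The claim therefore fails with probability
at most $\#(\calC)(1-\delta)^m$. This is at most $p$ because
\begin{equation}
  -\ln(1-\delta)=\int_0^{\delta}\frac{dt}{1-t}\geq\max\{\delta,\ 2\delta^2\},
\end{equation}
the integrand being at least $1$ and, since $4t(1-t)\leq1$, at least $4t$.
\end{proof}

\subsection{Meeting Separation and Amplification Tolerances}
\label{subsec:tolerances}

The main theorem concerns the secants that join random base points to a net.
We regard each base point as one test, which $\scrS$ passes if it resolves all
of the secants from that point to the net.

\begin{theorem}[Separation and Amplification from Base Points]
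\label{thm:main}
Let $\calX_N$ be an $\varepsilon_0$-net of $\calX$, let $\vect{g}$ and all
$\vect{m}_j$ be Lipschitz, and let $\delta\in(0,1)$. Draw
$\vect{b}_1,\ldots,\vect{b}_m$ independently from $\mu$, with $m$ as in
\Eq{eqn:size}, and let $E$ list the secants $(\vect{b}_i,\yy)$ with
$\yy\in\calX_N$. Fix either tolerance and let $f$ be its objective. With
probability at least $1-p$ the following holds.

If $\scrM$ resolves all of $E$, then for every $\scrS\in\calC$ with
$f(\scrS)=f(\scrM)$ there is a measurable $A_{\scrS}\subseteq\calX$ with
$\mu(A_{\scrS})>1-\delta$ such that all $\xx\in A_{\scrS}$ and all
$\xx'\in\calX$ satisfy
\begin{equation}
  G(\xx,\xx')\geq\varepsilon+\varepsilon_0\lip{\vect{g}}
  \quad\Rightarrow\quad
  H_{\scrS}(\xx,\xx')>\gamma-\varepsilon_0\lip{\mS}
  \label{eqn:separation}
\end{equation}
in the separation case, and
\begin{equation}
  G(\xx,\xx')\leq L H_{\scrS}(\xx,\xx')
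   +\left(\lip{\vect{g}}+L\lip{\mS}\right)\varepsilon_0
  \label{eqn:amplification}
\end{equation}
in the amplification case. The last inequality is strict unless $\vect{g}$ and
$\mS$ are both constant.
\end{theorem}
\begin{proof}
Consider the sets
\begin{equation}
  A_{\scrS}=\{\xx\in\calX\ :\ \scrS\text{ resolves }(\xx,\yy)
     \text{ for every }\yy\in\calX_N\},
  \label{eqn:passing}
\end{equation}
which are measurable because the net is finite. By \Eq{eqn:cover}, any $\scrS$
as in the statement has all of the base points in $A_{\scrS}$. On the event of
Lemma~\ref{lem:elimination}, this gives $\mu(A_{\scrS})>1-\delta$.

Given $\xx\in A_{\scrS}$ and $\xx'\in\calX$, choose $\yy\in\calX_N$ with
$r=\Vert\xx'-\yy\Vert_2<\varepsilon_0$. With $a=\lip{\vect{g}}$ and
$b=\lip{\mS}$, the triangle inequality gives
\begin{equation}
  G(\xx,\xx')\leq G(\xx,\yy)+ar,\qquad
  H_{\scrS}(\xx,\yy)\leq H_{\scrS}(\xx,\xx')+br .
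\end{equation}
In the separation case, the premise of \Eq{eqn:separation} forces
$G(\xx,\yy)\geq\varepsilon$ and hence $H_{\scrS}(\xx,\yy)\geq\gamma$. Thus
$b>0$ and $H_{\scrS}(\xx,\xx')\geq\gamma-br>\gamma-b\varepsilon_0$. In the
amplification case,
\begin{equation}
  G(\xx,\xx')\leq L H_{\scrS}(\xx,\yy)+ar
   \leq L H_{\scrS}(\xx,\xx')+(a+Lb)r,
\end{equation}
and $(a+Lb)r\leq(a+Lb)\varepsilon_0$, strictly unless $a=b=0$.
\end{proof}

Theorems~5.4 and~5.5 of \cite{OR} assume $m\geq(M\ln2-\ln p)/(2\delta^2)$.
This implies \Eq{eqn:size} for $\calC=2^{\scrM}$, so both follow from
Theorem~\ref{thm:main}.

\begin{remark}
Two small corrections to Theorem~5.5 of \cite{OR} are understood here. Its
statement prints $\mS(\xx)+\mS(\xx')$ where its proof has the difference. The
version with the sum fails for $\calX=\calX_N=\{-1,1\}$, $L=1$, and
$\varepsilon_0<1$, when the target and the only sensor are the identity. Also,
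its strict inequality reads $0<0$ when $\vect{g}$ and $\mS$ are both constant,
so that case has to be excepted.
\end{remark}

\subsection{Bounding Undetectable Differences}
\label{subsec:undetectable}

We next let each test be a single random secant. In this subsection and the
following one, $E=(s_1,\ldots,s_m)$ consists of independent samples from
$\nu=\mu\otimes\mu$, and we assume that $D=\sup G<\infty$. Neither a net nor
Lipschitz continuity is required. The quantity to be bounded is the mean
square target difference that escapes detection,
\begin{equation}
  F_{\gamma}(\scrS)=\int \mathbf{1}\{H_{\scrS}<\gamma\}\,G^2\,d\nu .
  \label{eqn:undetectable}
\end{equation}

\begin{theorem}[Undetectable Differences from Sampled Secants]
\label{thm:undetectable}
Suppose that $\scrM$ resolves $\nu$-almost every secant for the separation
tolerance, and that
\begin{equation}
  m\geq\min\left\{\frac{D^2}{\varepsilon^2},\ \frac{D^4}{2\varepsilon^4}\right\}
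   \left(\ln\#(\calC)-\ln p\right).
\end{equation}
With probability at least $1-p$, every $\scrS\in\calC$ with
$f^E_{\gamma,\varepsilon}(\scrS)=f^E_{\gamma,\varepsilon}(\scrM)$ satisfies
$F_{\gamma}(\scrS)<2\varepsilon^2$.
\end{theorem}
\begin{proof}
Since $F_{\gamma}\leq D^2$, we may assume $D>\varepsilon$. Let
$\delta=\varepsilon^2/D^2$ and let $A_{\scrS}$ be the set of secants resolved
by $\scrS$. Almost surely $\scrM$ resolves all of $E$. By \Eq{eqn:cover} and
Lemma~\ref{lem:elimination}, with probability at least $1-p$ every $\scrS$ in
the statement has $\nu(A_{\scrS})>1-\delta$. The integrand in
\Eq{eqn:undetectable} is at most $\varepsilon^2$ on $A_{\scrS}$ and at most
$D^2$ elsewhere, so
$F_{\gamma}(\scrS)<\varepsilon^2+D^2\delta=2\varepsilon^2$.
\end{proof}

Taking $\calC=2^{\scrM}$, using the second entry of the minimum, and letting
$\scrS$ be the greedy output gives Theorem~5.3 of \cite{OR}.

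\subsection{Selecting Sensors with a Fixed Budget}
\label{subsec:budget}

Finally, we run the greedy algorithm on $f^E_{\gamma}$ and judge the result by
\begin{equation}
  f_{\gamma}(\scrS)=\int w_{\scrS}\,G^2\,d\nu .
\end{equation}
One secant no longer eliminates a candidate. However, every greedy set must
satisfy the linear inequality in Lemma~\ref{lem:greedy}, and by
Lemma~\ref{lem:hoeffding} an inadequate set is unlikely to do so. These lemmas
are due to \cite{NWF} and \cite{Hoeffding} respectively, and their proofs are
in Appendix~\ref{app:proofs}.

\begin{lemma}[Greedy Inequality]
\label{lem:greedy}
Let $f$ be any objective in \Eq{eqn:objectives}, let $K\geq1$, and let
$\scrT\subseteq\scrM$ have at most $K$ elements. The greedy sets satisfy
$f(\scrS_k)\geq(1-e^{-k/K})f(\scrT)$.
\end{lemma}

\begin{lemma}[One-Sided Hoeffding Bound]
\label{lem:hoeffding}
Let $Y$ take values in an interval of length $R>0$, and let $t>0$. The average
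of $m$ independent copies of $Y$ is at least $\mathbb{E}Y+t$ with probability
at most $\exp(-2mt^2/R^2)$.
\end{lemma}

The next result is Theorem~5.2 of \cite{OR}, with $-\ln p$ in place of the
larger term $-\ln(p/2)$. We write $\ell$ and $\eta$ for the parameters called
$L$ and $\varepsilon$ there.

\begin{theorem}[Greedy Selection from Sampled Secants]
\label{thm:budget}
Let $1\leq K\leq\ell\leq M$ be integers, let $\eta>0$, and let $\scrS^*$
maximize $f_{\gamma}$ over sets of at most $K$ sensors. If
\begin{equation}
  m\geq\frac{D^4}{2\eta^2}
   \left[\ell\ln M-\ln\left((\ell-1)!\right)-\ln p\right],
  \label{eqn:budget_size}
\end{equation}
then with probability at least $1-p$ the greedy sets for $f^E_{\gamma}$
satisfy
\begin{equation}
  f_{\gamma}(\scrS_k)\geq\left(1-e^{-k/K}\right)f_{\gamma}(\scrS^*)
     -\left(2-e^{-k/K}\right)\eta,\qquad k=1,\ldots,\ell .
  \label{eqn:budget}
\end{equation}
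\end{theorem}
\begin{proof}
We may assume $D>0$, since otherwise $f_{\gamma}=0$. Fix a set $\scrS$ of size
$k\in\{1,\ldots,\ell\}$ that would violate \Eq{eqn:budget} if chosen as
$\scrS_k$, and put $c=1-e^{-k/K}$. The function
\begin{equation}
  Y=\left(w_{\scrS}-c\,w_{\scrS^*}\right)G^2
\end{equation}
takes values in $[-cD^2,D^2]$ and has mean less than $-(1+c)\eta$. By
Lemma~\ref{lem:greedy} with $\scrT=\scrS^*$, the algorithm can choose $\scrS$
only if $\sum_i Y(s_i)\geq0$. By Lemma~\ref{lem:hoeffding} with $R=(1+c)D^2$
and $t=(1+c)\eta$, this has probability at most $\exp(-2m\eta^2/D^4)$.

There are $\binom{M}{k}\leq M^k/k!\leq M^{\ell}/\ell!$ sets of size $k$,
because $k\leq\ell\leq M$. So there are at most $M^{\ell}/(\ell-1)!$ violating
sets in all, and by \Eq{eqn:budget_size} the probability of choosing any of
them is at most $p$.
\end{proof}

\begin{remark}
The one remaining theorem of \cite{OR}, its Theorem~4.3, involves no sampling.
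For $0<\alpha<1$ we have
$(1-\alpha^2)\mathbf{1}\{H_{\scrS}<\alpha\gamma\}\leq1-w_{\scrS}$ pointwise.
Multiplying by $G^2$ and integrating gives
$(1-\alpha^2)F_{\alpha\gamma}(\scrS)\leq\int G^2\,d\nu-f_{\gamma}(\scrS)$.
When $\mu$ is uniform on the data, both inequalities of that theorem are
rearrangements of this one. This is the original argument in condensed form.
\end{remark}

\section{Sample Sizes and Tuned Thresholds}
\label{sec:considerations}

The proofs above do not depend on this section, which describes what else
they give.

\subsection{Counting Base Points}

The flow example in \cite{OR} has $M=2210$ available sensors. For
$\delta=p=0.05$, the original bound asks for about $3.1\times10^5$ base
points, while \Eq{eqn:size} asks for about $3.1\times10^4$. If $\calC$
consists of the sets of at most three sensors, then
$\#(\calC)<1.8\times10^9$, and $487$ base points suffice to certify any output
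of that size.

Without such a restriction, the order $M/\delta$ is optimal for fixed $p$. The
example below uses the distribution with one heavy point and many light points
from the lower bound of A.~Ehrenfeucht et al.\ \cite{EHKV}.

\begin{proposition}[Necessary Number of Base Points]
For every $M$ and $\delta\in(0,1/2]$ there is a separation problem, in which
$\scrM$ resolves all secants, with the following property. If the greedy
output satisfies \Eq{eqn:separation} for all $\xx'$ and for a set of $\xx$ of
measure at least $1-\delta$, with probability at least $1-p$, then
$m\geq(1-p)M/(4\delta)$.
\end{proposition}
\begin{proof}
Let $\calX=\calX_N$ consist of distinct points
$\vect{o},\vect{z},\vect{u}_1,\ldots,\vect{u}_M$. Give $\vect{o}$ mass
$1-2\delta$ and target $0$, give $\vect{z}$ mass $0$ and target $-1$, and give
each $\vect{u}_j$ mass $2\delta/M$ and target $1$. Let $\vect{m}_j$ be the
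indicator of $\vect{u}_j$, and take $\gamma=1$ and $\varepsilon=3/2$.

The only secants with $G\geq\varepsilon$ join some $\vect{u}_j$ to $\vect{z}$,
and only sensor $j$ differs at these two points. So almost surely the greedy
output is $\scrS=\{j:\vect{u}_j\text{ is a base point}\}$, and
$\mathbb{E}\,\#(\scrS)\leq2\delta m$. For small enough $\varepsilon_0$, each
$\xx=\vect{u}_j$ with $j\notin\scrS$ violates \Eq{eqn:separation} at
$\xx'=\vect{z}$. Success therefore requires $\#(\scrS)\geq M/2$, which has
probability at most $4\delta m/M$ by Markov's inequality.
\end{proof}

\subsection{Choosing the Amplification Threshold after Sampling}

In the experiments of \cite{OR}, the threshold $L$ is found by bisection, so
it depends on the secants used. The standard nested-set argument for learning
a threshold on the line shows that this costs no additional samples.

\begin{proposition}[Uniformity in the Threshold]
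\label{prop:tuning}
With the same $m$ and with probability at least $1-p$, the amplification case
of Theorem~\ref{thm:main} holds for all $L>0$ simultaneously.
\end{proposition}
\begin{proof}
The sets $A_{\scrS}(L)$ in \Eq{eqn:passing} increase with $L$. For each
$\scrS$, let $U_{\scrS}$ be the union of those with measure at most
$1-\delta$. It is empty or the union of an increasing sequence of such sets,
so $\mu(U_{\scrS})\leq1-\delta$. By Lemma~\ref{lem:elimination}, with
probability at least $1-p$ no $U_{\scrS}$ with $\scrS\in\calC$ contains all of
the base points. Then every $A_{\scrS}(L)$ that does contain them has measure
greater than $1-\delta$. The rest of the proof of Theorem~\ref{thm:main} is
deterministic.
\end{proof}

\section{Conclusion}

The three tolerance theorems of \cite{OR} all follow from the fact that a set
of small measure rarely contains an entire random sample. Using this fact
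directly removes the concentration estimates from their proofs. It also gives
the correct order for the number of base points and allows the amplification
threshold to be tuned on the sample. The fixed-budget theorem still uses a
tail bound, but only a one-sided bound for each inadequate set of sensors.

\begin{thebibliography}{99}

\bibitem{AD}
H.~Almuallim and T.~G. Dietterich.
Learning Boolean concepts in the presence of many irrelevant features.
\emph{Artificial Intelligence}, 69:279--305, 1994.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor.
\emph{Information Processing Letters}, 24(6):377--380, 1987.

\bibitem{BK}
D.~S. Broomhead and M.~Kirby.
A new approach to dimensionality reduction: theory and algorithms.
\emph{SIAM Journal on Applied Mathematics}, 60(6):2114--2142, 2000.

\bibitem{EHKV}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant.
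A general lower bound on the number of examples needed for learning.
\emph{Information and Computation}, 82(3):247--261, 1989.

\bibitem{Haussler}
D.~Haussler.
Quantifying inductive bias: AI learning algorithms and Valiant's learning
framework.
\emph{Artificial Intelligence}, 36(2):177--221, 1988.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{LA}
J.~Luedtke and S.~Ahmed.
A sample approximation approach for optimization with probabilistic
constraints.
\emph{SIAM Journal on Optimization}, 19(2):674--699, 2008.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem{OR}
S.~E. Otto and C.~W. Rowley.
Inadequacy of linear methods for minimal sensor placement and feature
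selection in nonlinear systems; a new approach using secants.
arXiv:2101.11162, 2021. Theorem numbers refer to this version.

\bibitem{RHSA}
J.~Rowbottom, N.~Huang, C.-B. Sch\"onlieb, and B.~Adcock.
Christoffel-DPS: optimal sensor placement in diffusion posterior sampling for
arbitrary distributions.
arXiv:2605.06861, 2026.

\bibitem{Valiant}
L.~G. Valiant.
A theory of the learnable.
\emph{Communications of the ACM}, 27(11):1134--1142, 1984.

\end{thebibliography}

\appendix

\section{Proofs of the Classical Inequalities}
\label{app:proofs}

These two standard arguments are needed only for Theorem~\ref{thm:budget}.

\begin{proof}[Lemma~\ref{lem:greedy}: Greedy Inequality]
Since $H_{\scrS}^2=\sum_{j\in\scrS}H_{\{j\}}^2$, each objective has the form
$f(\scrS)=\sum_s\min\{\sum_{j\in\scrS}a_{sj},\ \tau_s\}$ with
$a_{sj},\tau_s\geq0$. Let
$r_s(\scrS)=\max\{\tau_s-\sum_{j\in\scrS}a_{sj},\ 0\}$ be the room left under
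the cap. Then
\begin{equation}
  f(\scrS\cup\scrT)-f(\scrS)
  =\sum_s\min\Big\{\sum_{j\in\scrT\setminus\scrS}a_{sj},\ r_s(\scrS)\Big\}.
  \label{eqn:increment}
\end{equation}
In particular $f$ is non-decreasing. Moreover,
$\min\{\sum_j a_j,\,r\}\leq\sum_j\min\{a_j,r\}$ for non-negative numbers, so
the gain from adding $\scrT$ is at most the sum of the gains from adding each
of its elements alone. At $\scrS=\scrS_{k-1}$ none of these exceeds the greedy
gain, and hence
\begin{equation}
  f(\scrT)-f(\scrS_{k-1})\leq K\left[f(\scrS_k)-f(\scrS_{k-1})\right].
\end{equation}
Equivalently,
$f(\scrT)-f(\scrS_k)\leq(1-1/K)\left[f(\scrT)-f(\scrS_{k-1})\right]$.
Induction from $f(\emptyset)=0$ gives
$f(\scrT)-f(\scrS_k)\leq(1-1/K)^kf(\scrT)\leq e^{-k/K}f(\scrT)$.
\end{proof}

Because $r_s(\scrS)$ does not increase as $\scrS$ grows, \Eq{eqn:increment}
with $\scrT=\{j\}$ also shows that all three objectives are submodular.

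\begin{proof}[Lemma~\ref{lem:hoeffding}: One-Sided Hoeffding Bound]
Let $\psi(\lambda)=\ln\mathbb{E}\,e^{\lambda(Y-\mathbb{E}Y)}$, so that
$\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\lambda)$ is the variance
of $Y$ under the law reweighted in proportion to $e^{\lambda Y}$. It is at
most $R^2/4$, since $Y$ stays within $R/2$ of the midpoint of its interval.
Thus $\psi(\lambda)\leq\lambda^2R^2/8$. By independence and Markov's
inequality, the probability in question is at most
$\exp\left(m\lambda^2R^2/8-m\lambda t\right)$ for every $\lambda>0$. Taking
$\lambda=4t/R^2$ gives the result.
\end{proof}

\end{document}
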